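# "Better than both of us": The limits of complementarity between UCB and a myopic human

Claude

*Autonomous unpublished manuscript*

## Abstract

Donahue, Gollapudi and Kollias introduced a bandit model in which a UCB algorithm presents $k$ of $N$ arms and a human, who sees the same data, pulls one of them. Their simulations suggested that the team never beats both of its members, and they asked whether this is inherent. We show that the team can beat both, and we determine by how much, up to logarithmic factors. We take $N$ fixed, rewards in $[0,1]$, and an algorithm with exploration coefficient at least 1.

If the human is myopic and $2\le k\le N-1$, there are instances, depending on the horizon $T$, where the team has *bounded* regret while each member alone has regret about $T^{1/3}$. When $k=N-1\ge3$, this rises to $T^{2/5}$. Neither exponent can be improved. Both come from a trade-off among the three regrets, for which we give matching constructions and lower bounds. In contrast, a human with any fixed positive exploration coefficient improves on the algorithm by at most a constant factor.

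## 1 Introduction

We start with an example.

> Every day, an app suggests a few restaurants to Bea, and she goes to the one with her best average experience. On her own, she might abandon the best place in town after one bad meal. On its own, the app would keep sending her back to mediocre places just to be sure about them. Together, Bea can refuse the app's experiments, and the app can hide Bea's mistaken favorite. How much better than *both* of them can this arrangement be?

This is the model of Donahue et al. (2022). A team that beats both of its members is said to achieve *complementarity*. Donahue et al. observed none in their simulations and left open whether it is possible. They also showed that a myopic human can cause linear regret in the worst case.

We compare the team with its members on the same instance. Let $R_A$ and $R_H$ be the regrets of the algorithm alone and of a myopic human alone. Let $R$ be one plus the regret of the team, with $2\le k\le N-1$. Under the assumptions of Section 3, and up to logarithmic factors, every instance satisfies

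$$R_A^3R_H^2\lesssim T^2R^4,\qquad\text{and, if }k\le N-2,\qquad R_A^2R_H\lesssim TR^3 .$$

These two inequalities, together with one for large $R$ and one for $k=2$, are matched by explicit instances. For example, with four arms and menus of three, the team can have regret $O(1)$ while both members have regret $\Omega(T^{2/5}/\ln T)$. No choice of $N$ and $k$ gives a larger exponent.

As with minimax lower bounds, the instances giving polynomial gains depend on $T$. We also give instances that do not depend on $T$ and on which the team wins by any prescribed constant factor.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 gives the constructions, the lower bounds, and the result for non-myopic humans. Section 5 derives the exponents, and Section 6 lists open questions. The lemmas are proved in the Appendix.

## 2 Related work

### Multi-armed bandits

Our bounds for UCB acting alone are standard (Auer et al., 2002). Banihashem et al. (2023) prove general lower bounds on the failure probability of myopic learners. Bayati et al. (2020) show that greedy play can beat UCB when there are many arms, because it discards arms that UCB over-explores. They analyze it through the probability that a sample mean stays above a level forever, and we borrow that viewpoint. Li et al. (2025) study greedy and UCB learners that share data but pull arms separately. In our setting the two rules jointly determine each pull.

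Agarwal & Brown (2022) and Yao et al. (2022) design menus for users whose preferences adapt or who learn. Chan et al. (2019) study an assistant that may overrule a learning human. These papers design the algorithm. We keep the algorithm of Donahue et al. (2022) and ask how well the resulting team can do.

### Human-algorithm collaboration

The term complementarity comes from Bansal et al. (2021). Pandya et al. (2019) observed it experimentally in a bandit task with an advising agent. The closest theoretical result is that of Donahue et al. (2024), who prove complementarity for a one-shot version of the menu model with independently noisy rankings. For classification, Peng et al. (2024) prove a no-free-lunch theorem and Guo et al. (2026) bound the possible gain.

In our model the two members have identical data and deterministic rules, so any gain comes from how they steer later observations. We know of no earlier proof of complementarity in this model, or of an earlier characterization of its size.

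## 3 Model and assumptions

### 3.1 Model

There are $N\ge3$ arms and $T$ rounds. Arm $j$ has an independent *tape* of i.i.d. rewards $X_{j,1},X_{j,2},\ldots\in[0,1]$ with mean $\mu_j$, and its $s$-th pull returns $X_{j,s}$. Arm 0 is optimal, other optimal arms are allowed, and $\Delta_j=\mu_0-\mu_j$.

Let $\hat\mu_{j,s}$ be the average of the first $s$ rewards of arm $j$. Let $n_{j,t}$ count its pulls before round $t$, and $n_j$ its pulls over all $T$ rounds. The *realized regret* is $\sum_j\Delta_jn_j$, and $R_k$ is its expectation with menus of size $k$. The algorithm alone has regret $R_A=R_1$, and the human alone has regret $R_H=R_N$. We write $n_j^H$ for the pull counts of the human alone.

### 3.2 Algorithm and human behavior

Each arm is pulled once in the first $N$ rounds. In each later round $t$, the algorithm presents the $k$ arms with the largest index

$$U_{j,t}=\hat\mu_{j,n_{j,t}}+\alpha_a\sqrt{\ln t/n_{j,t}},\qquad \alpha_a\ge1 .$$

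The human pulls the presented arm that maximizes the same expression with coefficient $\alpha_h\ge0$. She is *myopic* if $\alpha_h=0$. She makes no random choices, and ties are broken by an arbitrary fixed order on the arms.

Constants $c,C>0$ depend only on $N$ and the exploration coefficients, and $T$ is at least a threshold depending only on these. We write $L=\ln T$, and $f\lesssim g$ for $f\le CL^Cg$.

## 4 Theoretical analysis

### 4.1 Tools

Besides Hoeffding's inequality, we use two classical facts. Harris's inequality says that bounded increasing functions of independent variables are nonnegatively correlated (Harris, 1960). The maximal inequality (Doob's inequality for reverse martingales) says that i.i.d. variables $Y_s\ge0$ satisfy $P(\sup_n\frac1n\sum_{s\le n}Y_s\ge\lambda)\le\mathbb E[Y_1]/\lambda$.

Define
$$\kappa_j=\min(T\Delta_j,1/\Delta_j)\le\sqrt T,\qquad d_j=\mathbb E[(\mu_0-X_{j,1})_+]\ge\Delta_j,$$
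with $\kappa_j=0$ for optimal arms. Applying the maximal inequality to $(\mu_0-X_{j,s})_+$ and to $1-X_{j,s}$ gives, for $\gamma>0$ and $0<\epsilon\le1$,

$$P\big(\exists s:\hat\mu_{j,s}\le\mu_0-\gamma\big)\le d_j/\gamma,\tag{1}$$
$$P\big(\forall s:\hat\mu_{j,s}>\mu_j-\epsilon\big)\ge\epsilon/2.\tag{2}$$

Let $E$ be the event that $|\hat\mu_{j,s}-\mu_j|\le0.9\sqrt{L/s}$ for all $j$ and all $s\le T$. Then $P(E^c)\le2NT^{-0.62}\le T^{-1/2}$.

At most $T/8+N$ rounds pull an arm with fewer than $T/(8N)$ earlier pulls. So some round $t^*\in[T/4,T/2]$ pulls an arm with at least that many. Put $\eta=(\alpha_a+1)\sqrt{8NL/T}$. On $E$, the pulled arm has index at most $\mu_0+\eta$. It is on the menu, so

$$\text{at most }k-1\text{ arms have }U_{j,t^*}>\mu_0+\eta.\tag{3}$$

Also $\sqrt{\ln t^*}\ge0.95\sqrt L$. Thus on $E$, any suboptimal arm with $U_{j,t^*}\le\mu_0+\eta$ satisfies

$$0.05\sqrt{L/n_{j,t^*}}\le\Delta_j+\eta,\quad\text{and hence}\quad\Delta_jn_j\ge c\min(T\Delta_j,L/\Delta_j).\tag{4}$$

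The first inequality holds for optimal arms as well.

**Lemma 1.** *Let $B=\sum_{j:\Delta_j>0}\min(T\Delta_j,L/\Delta_j)$. Then $cB\le R_A\le CB$.*

The next lemma is a finite-horizon form of the ladder-height duality for random walks (Feller, 1971, Ch. XII).

**Lemma 2.** *Fix an arm $j$ and a level $x$. Let $W_n=\sum_{s\le n}(X_{j,s}-x)$ and $p_n=P(W_s\ge0\text{ for all }s\le n)$. Let $\sigma=\min\{n\ge1:W_n\ge0\}$, and let $Z=W_\sigma$ if $\sigma\le T$ and $Z=0$ otherwise. Then*
$$\mathbb E[Z]\sum_{n=0}^{T-1}p_n\le2T(\mu_j-x)_++2\sqrt T .$$

### 4.2 The team can beat both members

Our instances contain a *lottery* arm, which is expensive for UCB, and a *trap* arm, which is expensive for the human. The human usually refuses the lottery, and the algorithm eventually hides the trap.

**Theorem 1.** *Let $\alpha_h=0$ and $2\le k\le N-1$. For all $1\le M\le\sqrt T$ and $M^2/T\le r\le M$, there is an instance with*
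$$R_A\ge cM,\qquad R_H\ge c\,\Psi,\qquad R_k\le C(1+r\ln T),$$
*where $\Psi$ is as follows.*

| Case | Range | $\Psi$ |
|---|---|---|
| 1 | $r\ge\sqrt M$ | $Tr/M$ |
| 2 | $r<\sqrt M$, $k=2$ | $Tr/M^2$ |
| 3 | $r<\sqrt M$, $3\le k\le N-2$ | $Tr^3/M^2$ |
| 4 | $r<\sqrt M$, $k=N-1\ge3$ | $Tr^2/M^{3/2}$ |

*Proof.* We use four kinds of arms:

- $m$ optimal arms, paying $v\Delta/8$ with probability $q$ and $\Delta$ otherwise;
- a trap $b$, paying $\Delta/4$ with probability $v$ and 0 otherwise;
- a lottery $\ell$, paying $1/2$ or $0$, with gap $\Delta_\ell=M/(16T)$;
- $z$ arms that always pay 0.

The parameters are below, and $m$ is chosen to make $N$ arms in total. In Case 2 we omit the lottery.

| Case | $\Delta$ | $q$ | $v$ | $z$ |
|---|---|---|---|---|
| 1 | $r/(4M)$ | $1/4$ | $1$ | $0$ |
| 2 | $1/(4M)$ | $1/4$ | $r/M$ | $0$ |
| 3 | $r/(4M)$ | $1/4$ | $r^2/M$ | $0$ |
| 4 | $1/(4\sqrt M)$ | $r/(4\sqrt M)$ | $1$ | $N-4$ |

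In every case $M/(4T)\le\Delta\le1/4$ and $q\le1/4$. Hence $\mu_0\in[3\Delta/4,\Delta]$, $\mu_\ell\ge\Delta/2$ and $\Delta_b\in[\Delta/2,\Delta]$.

*The algorithm alone.* We have $\kappa_\ell=M/16$, and in Case 2 we have $\kappa_b\ge M/8$. Lemma 1 gives $R_A\ge cM$.

*The human alone.* With probability $q^m$, every optimal arm first pays $v\Delta/8$. With probability at least $1/2$, the lottery first pays 0. By (2), applied to the trap's rewards divided by $\Delta/4$, the trap's empirical mean stays above $v\Delta/8$ forever with probability at least $v/4$. If all this happens, the human pulls the trap in every round after the first $N$. So $R_H\ge cq^mv\Delta T\ge c\Psi$, where we use $m=2$ in Case 4.

*The team.* In each case, at most $k-1$ arms can ever have empirical mean 0. Every menu therefore contains an arm with positive empirical mean, and an arm whose first reward is 0 is never pulled again. In particular, the zero arms cost at most $N$ in total.

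Next we bound the cost of the trap. All rewards lie in $[0,1/2]$, so by Hoeffding's inequality the probability that some arm has $U_{j,t}<\mu_j$ in round $t$ is at most $Nt^{-7}$. Outside this event, the optimal arms and the lottery have index at least $\Delta/2$. The zero arms have index at least 1. Once the trap has more than $16\alpha_a^2L/\Delta^2$ samples, its index is below $\Delta/2$, so it is off the menu. Thus
$$\mathbb E[n_b]\le C+P(n_b\ge2)\cdot16\alpha_a^2L/\Delta^2 .$$

We claim $P(n_b\ge2)\le4qv$. In Cases 1–3 we have $4qv=v$, and the first reward must be nonzero. In Case 4, an arm pulled after round $N$ beats $N-2$ others in empirical mean. So the trap, or the lottery, can be pulled only by beating an optimal arm. For an optimal arm $j$, the variable $\Delta-X_{j,s}$ is nonnegative with mean at most $q\Delta$. By the maximal inequality, one of the two optimal arms ever falls to $\Delta/4$ with probability at most $8q/3$. This proves the claim.

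The trap therefore costs at most $C(1+qvL/\Delta)$, and $qv/\Delta\le r$ in all four cases.

It remains to bound the cost of the lottery. In Cases 1 and 3 it is pulled twice with probability at most $2\Delta$, so it costs at most $1+2\Delta\Delta_\ell T\le1+r$.

In Case 4, let $x\in(0,\Delta]$ be the minimum of $\hat\mu_{j,s}$ over the two optimal arms and $s\le T$. It is independent of the lottery's tape. The maximal inequality gives $P(\Delta-x\ge\epsilon)\le2q\Delta/\epsilon$. Integrating over $\epsilon\le\Delta$ and using $q\ge1/(4T)$, we get $\mathbb E[\Delta-x]\le Cq\Delta L$.

The lottery is pulled again only when its empirical mean is at least $x$. So $\mathbb E[n_\ell\mid x]\le\sum_{n<T}p_n$, in the notation of Lemma 2. Let $h=\lfloor1/(4\Delta)\rfloor$, so that $1/(8\Delta)\le h\le T$. With probability at least $1-e^{-1/8}$, the lottery first pays $1/2$ within $h$ pulls. The walk $W$ is negative before that pull and at least $1/2-h\Delta\ge1/4$ just after it. Hence $\mathbb E[Z\mid x]\ge1/40$, and Lemma 2 gives
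$$\Delta_\ell\,\mathbb E[n_\ell]\le C\frac MT\big(Tq\Delta L+\sqrt T\big)\le C(rL+1).\qquad\square$$

### 4.3 The team can do no better

Throughout this subsection $\alpha_h=0$, $2\le k\le N-1$ and $R=1+R_k$. Our goal is to show that a failure of either member forces some regret on the team.

Fix an arm $i$ and a level $x$. Call another arm *low* if the human would prefer arm $i$ with empirical mean $x$ to it. A low arm has empirical mean at most $x$, and an arm with empirical mean below $x$ is low. Let $s_j$ be the first number of samples at which arm $j$ is low, with $s_j=\infty$ if there is none. Raising $x$ can only decrease $s_j$.

Let $G_i$ be the event that $\hat\mu_{i,s}\ge\mu_i-0.9\sqrt{\ln(s+3)/s}$ for all $s\le T$. It is increasing in the tape of $i$, and
$$P(G_i)\ge1-\sum_{u\ge4}u^{-1.62}\ge1/6.$$
Finally, put $C_1=400N(\alpha_a+1)^2$.

The key observation is that if the team neglects $i$, then a single pull of a low arm jams the menu with rarely sampled arms for the rest of the game.

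**Lemma 3.** *Let $1\le n\le(20\Delta_i)^{-2}$. Suppose that $E$ and $G_i$ hold, that $\hat\mu_{i,s}\ge x$ for all $s\le n$, and that $n_i\le n$. Then $U_{i,t}\ge\mu_0+1/(20\sqrt n)$ for all $N<t\le T$. Moreover, an arm can be pulled while low only in the last $C_1nL$ rounds.*

For a suboptimal arm $i$, let $n_i^*=\lfloor\min\{(20\Delta_i)^{-2},\,T/(16C_1L)\}\rfloor$.

**Lemma 4.** *Let $i$ be suboptimal, let $x=\mu_0-\gamma$, and let $D$ be a set of $k-1$ other arms. Suppose that $E$ and $G_i$ hold and that $\hat\mu_{i,s}\ge x$ for all $s\le n_i^*$.*

*(a) If $\gamma\ge100\eta$ and $s_j\le T$ for all $j\in D$, the realized regret is $\gtrsim\min(\kappa_i,1/\gamma)$.*

*(b) If $\gamma\ge5\eta$ and every $j\in D$ has $\hat\mu_{j,s'}\le\mu_0-20\gamma$ for some $s'\le T$, the realized regret is $\gtrsim\kappa_i$.*

The next two lemmas transfer regret to the team, first from the algorithm and then from the human.

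**Lemma 5.** *For every arm $i$ and every set $D$ of $k-1$ other arms, $\kappa_i\min_{j\in D}d_j\lesssim R$.*

**Lemma 6.** *For every suboptimal arm $b$, $\Delta_b\,\mathbb E[\min(n_b^H,\Delta_b^{-2})]\lesssim R$.*

**Theorem 2.** *Let $\alpha_h=0$, $2\le k\le N-1$ and $R=1+R_k$. Every instance satisfies the following.*

*(a) $R_AR_H\lesssim TR$.*

*(b) $R_A^3R_H^2\lesssim T^2R^4$.*

*(c) If $k\le N-2$, then $R_A^2R_H\lesssim TR^3$.*

*(d) If $k=2$, then either $R_A\lesssim R^2$ or $R_A^2R_H\lesssim TR$.*

*Proof.* We may assume that some arm is suboptimal. Let $i^*$ maximize $\kappa_i$. By Lemma 1, $R_A\lesssim\kappa_{i^*}\le\sqrt T$.

Let $d$ be the $k$-th largest of the numbers $d_j$. At least $k-1$ arms other than $i^*$ have $d_j\ge d$, so Lemma 5 gives
$$R_A\,d\lesssim R.\tag{5}$$
Call an arm *steady* if $d_j\le d$. There are at least $N-k+1\ge2$ steady arms.

Let $b$ maximize $\Delta_b\mathbb E[n_b^H]$. If $\Delta_b<200\eta$, then $T\lesssim\Delta_b^{-2}$, and Lemma 6 gives $R_H\lesssim R$. All four claims then follow from $R_A\lesssim\sqrt T$. So assume $\Delta_b\ge200\eta$, which implies $\kappa_b=1/\Delta_b$.

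Put $\bar n=\lceil2L/\Delta_b^2\rceil$ and $P_b=P(n_b^H>\bar n)$. Since $n_b^H\le\min(n_b^H,\bar n)+T\mathbf 1[n_b^H>\bar n]$, Lemma 6 gives
$$R_H\lesssim R+T\Delta_bP_b\qquad\text{and}\qquad P_b\lesssim R\Delta_b.\tag{6}$$

We now define low arms relative to $b$ and the random level
$$x=\min\Big\{\mu_0-\Delta_b/2,\ \min_{s\le\bar n}\hat\mu_{b,s}\Big\},\qquad\gamma=\mu_0-x\ge\Delta_b/2 .$$
For $j\ne b$, let $q_j$ be the probability that $s_j\le T$, given the tape of $b$. Put $Q=\mathbb E\big[\prod_{j\ne b}q_j\big]$.

By Hoeffding's inequality, $\hat\mu_{b,\bar n}\le\mu_0-\Delta_b/2$ except with probability $1/T$, and then $x=\min_{s\le\bar n}\hat\mu_{b,s}$. If also $n_b^H>\bar n$, the human alone once chose $b$ when its empirical mean was $x$. Every other arm was low at that moment. Hence $P_b\le Q+1/T$, and
$$R_H\lesssim R+T\Delta_bQ.\tag{7}$$

Let $D$ be any set of $k-1$ arms other than $b$. Since $n_b^*\le\bar n$ and $\kappa_b\ge1/(2\gamma)$, Lemma 4(a) gives realized regret $\gtrsim1/\gamma$ on the event $E\cap G_b\cap\{s_j\le T\text{ for all }j\in D\}$. Since $1/\gamma\le\sqrt T$, dropping $E$ from this event changes the resulting expectation by at most 1. Therefore
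$$\mathbb E\Big[\mathbf 1_{G_b}\,\gamma^{-1}\prod_{j\in D}q_j\Big]\lesssim R.$$
Both $\mathbf 1_{G_b}$ and $\gamma^{-1}\prod_{j\in D}q_j$ are increasing in the tape of $b$. By Harris's inequality,
$$\mathbb E\Big[\gamma^{-1}\prod_{j\in D}q_j\Big]\lesssim R.\tag{8}$$

Choose $N-k$ steady arms other than $b$, and let $D$ consist of the remaining $k-1$ arms other than $b$. By (1), every steady arm $j\neq b$ has $q_j\le d/\gamma\le2d/\Delta_b$.

*(a)* Using one steady arm, $\Delta_bQ\le2d$. Now (5), (7) and $R_A\lesssim\sqrt T$ give the claim.

*(b)* Using one steady arm outside $D$, together with (8), we get $Q\lesssim dR$. We also have $Q\le(2d/\Delta_b)^2$. Indeed, if $b$ is not steady, there are two other steady arms. If $b$ is steady, then $\Delta_b\le d$ and the bound exceeds 1. The geometric mean of the two bounds is $\Delta_bQ\lesssim d^{3/2}R^{1/2}$. By (5) and (7),
$$R_A^{3/2}R_H\lesssim T^{3/4}R+TR^2\lesssim TR^2 .$$

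*(c)* Now two steady arms lie outside $D$. So by (8),
$$Q\le\frac{2d^2}{\Delta_b}\,\mathbb E\Big[\gamma^{-1}\prod_{j\in D}q_j\Big]\lesssim\frac{d^2R}{\Delta_b}.$$
By (5) and (7), $R_A^2R_H\lesssim TR+TR^3\lesssim TR^3$.

*(d)* If $b=i^*$, then $R_A\Delta_b\lesssim1$. By (6), $R_H\lesssim R+TR\Delta_b^2$, so $R_A^2R_H\lesssim TR$.

If $b\ne i^*$, then by (3), on $E$ at least one of $b$ and $i^*$ satisfies (4). So $1/\Delta_b=\min(\kappa_b,\kappa_{i^*})\lesssim R$. Lemma 5 with $i=i^*$ and $D=\{b\}$ gives $R_A\Delta_b\lesssim R$. Multiplying these two bounds gives $R_A\lesssim R^2$. $\square$

Together, Theorems 1 and 2 determine the trade-off for $1\le r\le M\le\sqrt T$. Among instances with $R_A\gtrsim M$ and $R\lesssim r$, the largest possible $R_H$ is $\Psi$, up to logarithmic factors. Parts (a), (d), (c) and (b) match Cases 1, 2, 3 and 4, respectively. For $k=2$ the value jumps near $r=\sqrt M$, and we locate the jump up to logarithmic factors.

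### 4.4 Humans who explore

Polynomial gains require a completely myopic human. Part (b) below also confirms, to first order, the absence of complementarity suggested by Donahue et al. (2022) when both members explore enough.

**Theorem 3.** *Let $\alpha_h>0$ and $1\le k\le N$.*

*(a) Every instance satisfies $R_k\ge cR_A$.*

*(b) If $\alpha_h\ge1$, every fixed instance with a suboptimal arm satisfies $\liminf_{T\to\infty}R_k/\min(R_A,R_H)\ge1$.*

*Proof.* Let $\alpha=\min(\alpha_a,\alpha_h)$ and $0<\lambda<\alpha$. Apply Hoeffding's maximal inequality on dyadic blocks of $s$. Except with probability $2N(1+\log_2T)T^{-\lambda^2}=o(1)$, we have $|\hat\mu_{j,s}-\mu_j|\le\lambda\sqrt{L/s}$ for all $j$ and $s\le T$.

On this event, the arm pulled in round $t^*$ has both its algorithm index and its human index at most $\mu_0+C\sqrt{L/T}$. No arm exceeds it in both indices, since such an arm would be presented and preferred. So every arm $j$ satisfies
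$$(\alpha-\lambda-o(1))\sqrt{L/n_j}\le\Delta_j+C\sqrt{L/T}.$$
Taking $\lambda=\alpha/2$ gives $R_k\ge cB$, and (a) follows from Lemma 1.

On a fixed instance, letting $T\to\infty$ and then $\lambda\to0$ gives $\liminf R_k/L\ge\alpha^2\sum_{j:\Delta_j>0}1/\Delta_j$. Now suppose $\alpha\ge1$, and let the member with coefficient $\alpha$ act alone. Fix $0<\epsilon<\Delta_j/2$. A pull of $j$ after $s\ge\alpha^2L/(\Delta_j-2\epsilon)^2$ samples requires either $\hat\mu_{j,s}\ge\mu_j+\epsilon$ or that the index of arm 0 be below $\mu_0-\epsilon$. The expected number of such pulls is at most
$$\sum_se^{-2s\epsilon^2}+\sum_t\sum_st^{-2}e^{-2s\epsilon^2}<\infty.$$
Letting $\epsilon\to0$, that member has regret at most $(\alpha^2+o(1))L\sum_{j:\Delta_j>0}1/\Delta_j$. This proves (b). $\square$

## 5 Consequences

### 5.1 Varying the number of arms presented

**Corollary 1.** *Let $\alpha_h=0$, and define $\beta$ and $\theta$ by the following table.*

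| Menu size | $\beta$ | $\theta$ |
|---|---|---|
| $k=2$ | $1/3$ | $1/4$ |
| $3\le k\le N-2$ | $1/3$ | $1/6$ |
| $k=N-1\ge3$ | $2/5$ | $1/8$ |

*(a) For each large $T$, some instance has $R_k\le C$ and $\min(R_A,R_H)\ge cT^\beta/\ln T$. Every instance with $R_k\lesssim1$ has $\min(R_A,R_H)\lesssim T^\beta$.*

*(b) For each large $T$, some instance has $\min(R_A,R_H)\ge c\sqrt T$ and $R_k\le CT^\theta\ln T$. Every instance with $\min(R_A,R_H)\gtrsim\sqrt T$ has $R_k\gtrsim T^\theta$.*

*Proof.* For (a), apply Theorem 1 with $r=1/L$ and $M=T^\beta/L$. For (b), apply it with $M=\sqrt T$ and $r=T^\theta$. In both cases $\Psi\ge M$. The converses for the three rows follow from parts (d), (c) and (b) of Theorem 2, respectively. $\square$

So for $N\ge4$, these gains are largest when the algorithm hides exactly one arm.

### 5.2 A fixed reward distribution

Take the instance of Case 2 with $M=1$ and a fixed $r\in(0,1)$. It does not depend on $T$, and its analysis applies to every $2\le k\le N-1$. The proof of Theorem 1 and Lemma 1 give
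$$R_k\le C(1+r\ln T),\qquad R_A\ge c\ln T,\qquad R_H\ge crT,$$
with constants independent of $r$. At all sufficiently large horizons, the team therefore beats both members by a factor of at least $c/r$.

The mechanism is simple. With probability $1-r$, the human rejects the trap after one sample, which saves the algorithm's exploration cost. Otherwise, the algorithm hides the trap after $O(\ln T)$ pulls, which saves the human from linear regret.

## 6 Conclusion and future directions

Complementarity is possible in the model of Donahue et al. (2022). With a myopic human it can separate bounded regret from polynomial regret, and we have determined its extent up to logarithmic factors. With any fixed positive human exploration coefficient, the gain is at most a constant factor. These comparisons are made instance by instance, so they are consistent with the team's linear worst-case regret under a myopic human.

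Several questions remain. Our constructions use bounded rewards, some of them very skewed, and we do not know the trade-off for Gaussian rewards with a common variance. We have also kept $N$ fixed. Finally, it would be interesting to see how the polynomial gain disappears when $\alpha_h$ is positive but tends to zero with the horizon.

## A Supplementary proofs

**Proof of Lemma 1.** For $k=1$, statement (3) says that on $E$ no arm has index above $\mu_0+\eta$ in round $t^*$. The lower bound follows from (4).

For the upper bound, a pull of $j$ in round $t$ after $s>4\alpha_a^2L/\Delta_j^2$ samples requires either $U_{0,t}<\mu_0$ or $\hat\mu_{j,s}>\mu_j+\alpha_a\sqrt{\ln t/s}$. By Hoeffding's inequality and a union bound over sample counts, each event has probability at most $1/t$. Hence $\mathbb E[n_j]\le\min(T,CL/\Delta_j^2)$. $\square$

**Proof of Lemma 2.** Call $n\ge0$ a *record* if $W_n\ge W_s$ for all $0\le s\le n$. Reversing the first $n$ steps shows that this has probability $p_n$.

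Given a record at $n<T$, consider the increase in the running maximum at the next record, counted only if it occurs within $T$ steps. This is a copy of $Z$, independent of the first $n$ steps. These increases are disjoint and all occur by time $2T$. Therefore
$$\mathbb E[Z]\sum_{n<T}p_n\le\mathbb E\Big[\max_{0\le n\le2T}W_n\Big]\le2T(\mu_j-x)_++\sqrt{2T}.$$
The last step applies Doob's $L^2$ inequality to the centered walk, whose steps have variance at most $1/4$. $\square$

**Proof of Lemma 3.** Put $u=\mu_0+1/(20\sqrt n)$. In a round $t>N$, arm $i$ has some number $s\le n$ of samples, and $t\ge s+3$. By $G_i$ and $\Delta_i\le1/(20\sqrt n)$,
$$U_{i,t}\ge\mu_i+0.1/\sqrt n\ge u.$$

Suppose a low arm is pulled. The human would have preferred $i$, so $i$ is off the menu, and all $k$ presented arms have index at least $u$. All $k$ are low, because the human's favorite among them is low. After the pull, the other $k-1$ are still low and still have index at least $u$, since the index of an unpulled arm increases with $t$.

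These $k-1$ arms are unaffected by pulls of arms that are not low. At the next pull of a low arm, the same argument supplies $k-1$ such arms again. So from the first low pull onward, there are always $k-1$ low arms with index at least $u$. Together with $i$, they force every presented arm to have index at least $u$.

On $E$, an arm with $s$ samples has index at most $\mu_0+(\alpha_a+1)\sqrt{L/s}$. So every pull from then on is of an arm with $1\le s\le400(\alpha_a+1)^2nL$ samples. There are at most $C_1nL$ such pulls. $\square$

**Proof of Lemma 4.** If $n_i>n_i^*$, the realized regret is at least $\Delta_i(n_i^*+1)\gtrsim\kappa_i$, and both claims hold. Otherwise $n_i^*\ge1$, and Lemma 3 applies with $n=n_i^*$. It shows that no arm is pulled while low by round $T/2$. It also gives
$$U_{i,t^*}\ge\mu_0+(\alpha_a+1)\sqrt{16NL/T}>\mu_0+\eta.$$
By (3), some $j\in D$ has $U_{j,t^*}\le\mu_0+\eta$. Let $s=n_{j,t^*}$ and $\rho=\sqrt{L/s}$.

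Arm $j$ has not been pulled while low, so $s\le s_j$. If $s\ge2$ then $\hat\mu_{j,s-1}\ge x$. As rewards are nonnegative, in all cases $\hat\mu_{j,s}\ge x-1/s\ge x-0.45\rho$. The exploration bonus of $j$ is at least $0.95\rho$. Combining these facts, and recalling (4), we get
$$\rho\le2(\gamma+\eta)\qquad\text{and}\qquad0.05\rho\le\Delta_j+\eta.\tag{9}$$

*(a)* Suppose $\Delta_j<\gamma/100$. Since $\hat\mu_{j,s_j}\le\mu_0-\gamma$, the event $E$ gives $0.9\sqrt{L/s_j}\ge0.99\gamma$, so $\rho\ge\gamma$. But (9) gives $0.05\rho\le0.02\gamma$, a contradiction. Hence $\Delta_j\ge\gamma/100$. By (9) we also have $s\ge L/(9\gamma^2)$, so arm $j$ costs at least $L/(900\gamma)$.

*(b)* Arm $j$ is low after $s'$ samples, so $s'\ge s_j\ge s$. By (9), $\rho\le2.4\gamma$. On $E$,
$$\hat\mu_{j,s'}\ge\hat\mu_{j,s}-1.8\rho\ge x-3\rho\ge\mu_0-8.2\gamma .$$
This contradicts the hypothesis, so $n_i>n_i^*$ after all. $\square$

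**Proof of Lemma 5.** We may assume that $i$ is suboptimal. Write $d=\min_{j\in D}d_j$, $\epsilon=d/16$ and $\gamma=\epsilon/20$. If $\gamma<5\eta$ or $\gamma<2\Delta_i$, then $\kappa_id\lesssim1$ and we are done. So assume neither holds. In particular, $\epsilon\ge T^{-1/2}$.

We claim that each $j\in D$ has $\hat\mu_{j,s}<\mu_0-\epsilon$ for some $s\le T$ with probability at least $1/2$. If $\Delta_j>d/2=8\epsilon$, this follows from Hoeffding's inequality at $s=T$. Otherwise, apply Lemma 2 at level $y=\mu_0-\epsilon$. We have
$$\mathbb E[Z]\ge\mathbb E[(X_{j,1}-y)_+]=\mu_j-y+\mathbb E[(y-X_{j,1})_+]\ge(\epsilon-\Delta_j)+(d_j-\epsilon)\ge d/2 .$$
Hence $Tp_T\,d/2\le2T\epsilon+2\sqrt T\le4T\epsilon$, so $p_T\le1/2$. This proves the claim.

Since $\Delta_i\le\gamma/2$, inequality (2) shows that $\hat\mu_{i,s}\ge\mu_0-\gamma$ for all $s\le T$ with probability at least $\gamma/4$. By Harris's inequality, this and $G_i$ both hold with probability at least $\gamma/24$. The tapes are independent, so the hypotheses of Lemma 4(b) hold with probability at least $2^{-(k-1)}\gamma/24-P(E^c)$. Since $\kappa_iP(E^c)\le1$, we conclude that $\kappa_i\gamma\lesssim R$. $\square$

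**Proof of Lemma 6.** Let $\bar h=\lfloor\min(T,\Delta_b^{-2})\rfloor\ge1$, and fix an integer $2\le h\le\bar h$. Define low arms relative to $b$ and $x=\min_{s<h}\hat\mu_{b,s}$. Let $F_h$ be the event that $h+\sum_{j\ne b}s_j\le T$.

If $n_b^H\ge h$, the human alone once chose $b$ when its empirical mean was $x$. Every other arm $j$ was then low, and so had at least $s_j$ pulls. Thus $F_h$ holds. The event $F_h$ is increasing in the tape of $b$, so Harris's inequality gives $P(F_h\cap G_b)\ge P(n_b^H\ge h)/6$.

We claim that on $F_h\cap G_b\cap E$, the team has $n_b>n:=\lfloor h/(4C_1L)\rfloor$. This is clear if $n=0$. Otherwise, suppose $n_b\le n$. Since $n<h$ and $n\le(20\Delta_b)^{-2}$, Lemma 3 applies. It gives at least $T-h/4$ initial rounds in which no arm is pulled while low. But these rounds contain at most $n+\sum_{j\ne b}s_j\le n+T-h<T-h/4$ pulls, a contradiction.

Therefore $P(4C_1Ln_b\ge h)\ge P(n_b^H\ge h)/6-P(E^c)$, and this also holds for $h=1$. Summing over $h\le\bar h$,
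$$4C_1L\,\mathbb E[n_b]\ge\tfrac16\,\mathbb E[\min(n_b^H,\bar h)]-\bar hP(E^c).$$
Multiply by $\Delta_b$. The lemma follows because $\Delta_b\bar hP(E^c)\le\kappa_bP(E^c)\le1$ and $\min(n_b^H,\Delta_b^{-2})\le2\min(n_b^H,\bar h)$. $\square$
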